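# Mistakes Versus Bits in Online Multitask Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The multitask Perceptron lets K online learners profit from related tasks by sharing an entire instance vector after each mistake. We determine how much communication this benefit requires. Instances lie in the Euclidean unit ball and are fixed in advance, and the learners share a random string and a public board. We give a sketched Perceptron that retains the multitask mistake bound up to a constant factor, while writing a number of bits that does not depend on the dimension. We then consider separable sequences whose task vectors satisfy any known compact convex constraint on their Gram matrix. For every such constraint and every bit budget, a spectral formula gives the minimax number of mistakes, up to an additive term of order K and factors polylogarithmic in the horizon. The lower bound holds, in large enough dimension, for arbitrary interactive protocols with unlimited computation. When communication is free, we show that the best multitask Perceptron is within K mistakes of the best deterministic algorithm.

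## 1 Introduction

Learners that work on related tasks can help each other. A theory of such systems should say how large the benefit can be, and how much the learners must tell each other to obtain it. We answer both questions for online linear classification.

Our starting point is the multitask Perceptron of Cavallanti, Cesa-Bianchi and Gentile [6], which builds on the multitask kernels of [9]. An adversary activates one of K tasks at a time, and every mistake updates all tasks through an interaction matrix A. For K identical tasks with a separator of norm R, this reduces the mistake bound from KR² to O(R²). The authors left open the problem of proving lower bounds in terms of task relatedness. They also treated interaction as free, although each of their updates sends an instance vector to the other learners.

We charge for every bit. Relatedness is described by a compact convex set 𝒢 of admissible Gram matrices of the task vectors. This covers interaction matrices, task graphs, and arbitrary bounds on norms and pairwise distances. Let τ_r(G_S) be the r-th largest eigenvalue of the principal submatrix of G indexed by S. For a budget of B bits, define

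$$
\Psi(\mathcal G,B)=\max_{G\in\mathcal G}\ \max_{S\subseteq\{1,\dots,K\}}\ \max_{1\le r\le |S|}\ r\tau_r(G_S)\,\min\left\{1,\ \frac r{|S|}\left(1+\frac{r\tau_r(G_S)}{B}\right)\right\}. \tag{1}
$$

Our main result, Theorem 4, states that (1) is the minimax number of mistakes on separable sequences, up to polylogarithmic factors and an additive term of order K. It assumes an oblivious adversary and shared randomness, and takes the worst case over the dimension. Three consequences hold with the same qualifications.

- For identical tasks, the minimax number of mistakes is min{KR², R² + KR⁴/B}.
- For every 𝒢, a budget of max_{G∈𝒢} tr G bits gives the full benefit of interaction. This budget equals the mistake bound of independent Perceptrons.
- On a task graph, polylogarithmically many bits per mistake give the square root of the gain factor proved in [6].

Earlier work addresses different parts of the problem. A matching regret lower bound for tasks of bounded variance appears in [7], and [1] restricts which agents may talk to each other. Distributed Perceptrons that exchange O(R²) whole vectors are studied in [2], and [12] relates communication to the loss incurred. Regret with compressed gradients is studied in [15], with bounds that depend on the dimension. Bit lower bounds are well developed for statistical estimation [3, 5, 16]. We are not aware of an earlier characterization of the trade-off for adversarial multitask classification.

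We borrow several tools. Our sketch is a Poissonized form of the sign sketch for inner products [13], organized in a dyadic tree as in private counting [8]. The lower bound uses a version of the symmetric strong data-processing inequality of [11], which we prove in full, and a Fisher information argument in the style of [3]. Two ingredients make the bounds meet. The first is a Perceptron that keeps its own partial sums short, and hence cheap to transmit. The second is a family of separable sequences in which each learner's data, viewed alone, is exactly pure noise.

Section 2 fixes the protocol, and Section 3 presents the algorithm. Section 4 treats unlimited communication. Section 5 states the trade-off and proves its upper bound, and Section 6 proves the lower bound.

## 2 Learning protocol and notation

There is one learner for each of K tasks. The adversary fixes in advance a sequence of at most n examples (i_t, x_t, y_t), where i_t ∈ {1,…,K}, x_t ∈ ℝ^d, ‖x_t‖ ≤ 1, and y_t ∈ {−1,1}. At time t, learner i_t sees x_t, predicts, and then sees y_t. The other learners see neither. All learners know n and t, and they share a random string that is independent of the sequence.

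Communication takes place on a public board. Each trial has two talking phases, one after x_t arrives and one after y_t arrives. In a phase the learners take turns cyclically, each writing a nonempty bit string or passing. The phase ends after K consecutive passes. Everyone sees who wrote what and when, and passing is free. A protocol has *budget* B if it never writes more than B bits in total. A *centralized* algorithm, as in [6], sees all the examples.

We arrange reference vectors in a d × K matrix U = [u_1,…,u_K]. We write m for the number of mistakes, 𝓜 for the set of mistaken trials, and

$$\Lambda(U)=\sum_{t\in\mathcal M}\big[1-y_t\,u_{i_t}^\top x_t\big]_+ .$$

For a positive definite K × K matrix A, let c_A = max_i (A⁻¹)_{ii}. The multitask Perceptron [6] satisfies m ≤ Λ(U) + X + √(XΛ(U)) for every U, with X = c_A tr(UAUᵀ).

A *model* is a nonempty compact convex set 𝒢 of positive semidefinite K × K matrices, known to the learners. A sequence is *𝒢-separable* if there are U and G ∈ 𝒢 such that UᵀU ⪯ G and y_t u_{i_t}ᵀx_t ≥ 1 for all t.

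Let M(𝒢,B) be the smallest worst-case expected number of mistakes on 𝒢-separable sequences achievable with budget B, maximized over d. We assume n ≥ max{3, K} and, when a model is given, n ≥ tr G for all G ∈ 𝒢. Information is measured in nats, and D(·‖·) denotes relative entropy.

## 3 The sketched multitask Perceptron algorithm

Let θ_j be the sum of y_t x_t over the mistakes of learner j. The multitask Perceptron predicts for task i with a linear combination of the θ_j. We will replace these vectors by sketches.

Sketching each update separately lets the errors accumulate, so we sketch sums over blocks of trials. Let J = ⌊log₂ n⌋ + 1. A *block* is an interval {a2^l + 1,…,(a+1)2^l} with a ≥ 0 and 0 ≤ l < J. Each trial lies in J blocks. The binary expansion of t − 1 partitions {1,…,t−1} into a set 𝒟_t of at most J blocks. Let θ_{j,Q} be the part of θ_j contributed by block Q.

A *sketch at rate κ* of a vector θ ≠ 0 is built as follows.

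1. Set ω = ⌈‖θ‖²⌉ and draw k from the Poisson distribution with mean κω.
2. Take fresh standard Gaussian vectors ξ_1,…,ξ_k ∈ ℝ^d from the shared string.
3. Draw independent signs ε_a with conditional means (‖θ‖/√ω) sgn(ξ_aᵀθ).
4. If k ≥ 1, write ω, the signs, and the level l of the block.

Every learner can then form

$$\hat\theta=\frac1\kappa\sqrt{\frac{\pi}{2\omega}}\ \sum_{a=1}^k\varepsilon_a\xi_a ,$$

which is zero when nothing is written. Since 𝔼[ε_aξ_a] = √(2/(πω)) θ, this estimate is unbiased. For θ = 0 we set θ̂ = 0.

The expected length of a sketch grows with ‖θ_{j,Q}‖², which for an ordinary Perceptron can be quadratic in the number of mistakes in Q. The second term of the score in Figure 1 keeps the total of these squared norms small.

> **Parameters:** positive semidefinite K × K matrix N; b > 0; δ ∈ (0,1).
>
> **Initialization:** all θ_j and θ_{j,Q} are zero; κ = 96Jb ln(4n/δ).
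>
> At each time t:
>
> 1. Learner i = i_t receives x_t and predicts the sign of
>
> $$f_t=\Big(\theta_i+\frac1J\sum_{Q\ni t}\theta_{i,Q}+\sum_{j=1}^K N_{ij}\sum_{Q\in\mathcal D_t}\hat\theta_{j,Q}\Big)^{\!\top}x_t .$$
>
> 2. On a mistake, it adds y_t x_t to θ_i and to θ_{i,Q} for every Q ∋ t.
> 3. For every block Q ending at t, each learner j with θ_{j,Q} ≠ 0 sketches θ_{j,Q} at rate κ.
>
> **Figure 1:** The sketched multitask Perceptron.

**Theorem 1.** *Suppose that*

$$N_{ii}\le\min\{1,b\}\quad\text{and}\quad (N^2)_{ii}\le b\qquad\text{for all } i. \tag{2}$$

*On any sequence fixed in advance, the following holds with probability at least 1 − δ. For all U,*

$$m\le \Lambda(U)+4X+2\sqrt{X\Lambda(U)},\qquad\text{where } X=\operatorname{tr}\big(U(I+N)^{-1}U^\top\big),$$

*and the number of bits written is O((1 + bm) ln³n · ln(n/δ)).*

**Remark.** No separability is assumed, and neither bound involves d. The parameter b is the number of bits per mistake, up to logarithmic factors. It may be smaller than one.

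**Proof.** We first bound the error of one sketch. Fix x with ‖x‖ ≤ 1, and let Y = κ⁻¹√(π/(2ω)) ε_1ξ_1ᵀx. Then |Y| is stochastically dominated by κ⁻¹√(π/(2ω)) |Z|, where Z is standard normal. For |s| ≤ κ/2, the compound Poisson formula and ω ≥ 1 give

$$\ln\mathbb E\,e^{s(\hat\theta-\theta)^\top x}=\kappa\omega\,\mathbb E\big[e^{sY}-1-sY\big]\le\frac{\pi s^2}{4\kappa}\,\mathbb E\big[Z^2e^{|Z|}\big]\le\frac{6s^2}{\kappa}. \tag{3}$$

The error in the score at time t is

$$e_t=\sum_{Q\in\mathcal D_t}\sum_jN_{i_tj}\,(\hat\theta_{j,Q}-\theta_{j,Q})^\top x_t .$$

Here i_t, x_t and 𝒟_t are deterministic, and each θ_{j,Q} is determined before its sketch is drawn. We may therefore apply (3) conditionally, in chronological order. By (2), |N_{ij}| ≤ b and Σ_j N_{ij}² ≤ b. Hence

$$\mathbb E\,e^{se_t}\le e^{6s^2Jb/\kappa}\qquad\text{for } |s|\le \kappa/(2b).$$

Taking s = ±κ/(24Jb) gives Pr(|e_t| > 1/2) ≤ 2e^{−κ/(96Jb)} = δ/(2n). With probability at least 1 − δ/2, all the errors are thus at most 1/2. Assume that this happens.

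Consider the potential

$$\Phi=\sum_{i,j}(I+N)_{ij}\,\theta_i^\top\theta_j+\frac1J\sum_{j,Q}\|\theta_{j,Q}\|^2 .$$

On a mistake y_t f_t ≤ 0, so Φ increases by

$$2y_t(f_t-e_t)+(2+N_{i_ti_t})\|x_t\|^2\le4 .$$

At the end, Φ ≤ 4m. By the Cauchy–Schwarz inequality,

$$m-\Lambda(U)\le\sum_iu_i^\top\theta_i\le\sqrt{X\Phi}\le2\sqrt{Xm}.$$

Solving for m gives the mistake bound.

The same potential controls communication. It gives Σ_{j,Q}‖θ_{j,Q}‖² ≤ 4Jm, and at most Jm of these vectors are nonzero. Summing over all sketches, Σω ≤ 5Jm.

Each count k satisfies 𝔼 e^{k−2κω} ≤ 1 conditionally on the past. With probability at least 1 − δ/2, Markov's inequality therefore gives Σk ≤ 2κΣω + ln(2/δ). Since ω ≤ n², a sketch takes O(k ln n) bits. The communication bound follows. ∎

### 3.1 Interaction matrices and task graphs

**Corollary 2.** *Let A be positive definite. Theorem 1 applies in each of the following settings.*

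*(a) With b = max_i (A⁻²)_{ii}/c_A² and N = A⁻¹/c_A. In this case X ≤ c_A tr(UAUᵀ).*

*(b) If A ⪰ I, with any b ≥ c_A and N = min{1/c_A, √(b/c_A)} A⁻¹. In this case*

$$X\le\max\Big\{c_A,\sqrt{c_A/b}\Big\}\operatorname{tr}(UAU^\top).$$

**Proof.** In both cases (I+N)⁻¹ ⪯ N⁻¹. In (a), condition (2) holds because b ≥ 1. In (b), it follows from A⁻² ⪯ A⁻¹ and √(bc_A) ≤ b. ∎

Part (a) recovers the bound of [6] up to a constant factor. Part (b) applies to A = I + L, where L is the Laplacian of a task graph. For the clique, c_A = 2/(K+1). On K identical tasks, the choice b = 1 then gives O(√K R²) mistakes, whereas independent Perceptrons can make KR².

## 4 Unlimited communication

Define the best guarantee that the multitask Perceptron offers on a model:

$$\Gamma(\mathcal G)=\inf_{A\succ0}\ c_A\max_{G\in\mathcal G}\operatorname{tr}(AG)=\inf_{N\succ0,\ N_{ii}\le1}\ \max_{G\in\mathcal G}\operatorname{tr}(GN^{-1}).$$

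**Theorem 3.** *For every model 𝒢, some multitask Perceptron makes at most Γ(𝒢) mistakes on all 𝒢-separable sequences. If d ≥ n, every deterministic centralized algorithm makes at least Γ(𝒢) − K mistakes on some such sequence. For randomized centralized algorithms, the same lower bound holds in expectation with a factor 1/2.*

**Proof.** Choose A whose guarantee is below ⌊Γ⌋ + 1. The number of mistakes is an integer, so it is at most Γ.

For the lower bound, fix ε > 0. By Sion's minimax theorem [14], there is G_ε ∈ 𝒢 such that

$$\min_{N\succ0,\ N_{ii}\le1}\operatorname{tr}\big((G_\varepsilon+\varepsilon I)N^{-1}\big)\ge\Gamma .$$

The minimum is attained at some N_ε, because the objective diverges as N becomes singular. The optimality conditions provide multipliers μ_i ≥ 0 with

$$G_\varepsilon+\varepsilon I=N_\varepsilon\operatorname{diag}(\mu)N_\varepsilon .$$

The left-hand side is positive definite, so every μ_i is positive and every diagonal entry of N_ε equals one. The minimum value is then Σμ_i.

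Put m_i = ⌊μ_i⌋. These integers are bounded as ε → 0, and so are the entries of N_ε. Passing to a subsequence, we obtain G ∈ 𝒢, a matrix N with unit diagonal, and integers m_i such that

$$N\operatorname{diag}(m_i)N\preceq G,\qquad\sum_im_i\ge\Gamma-K .$$

In particular, Σm_i ≤ tr G ≤ n.

Give task i exactly m_i examples, using a new coordinate vector as the instance in every trial. For arbitrary labels, let the t-th row of U be y_t times row i_t of N. Then UᵀU = N diag(m_i) N ⪯ G, and all margins equal one. Every labeling is therefore 𝒢-separable. Contradicting a deterministic algorithm, or choosing uniformly random labels against a randomized one, completes the proof. ∎

We will use two facts about principal submatrices. First, for W ≻ 0, the matrix (W_S)⁻¹ padded with zeros is dominated by W⁻¹. This follows by restricting y to S in xᵀW⁻¹x = max_y (2xᵀy − yᵀWy).

Second, for all G ∈ 𝒢, S and r,

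$$\Gamma(\mathcal G)\ge \frac{r^2\,\tau_r(G_S)}{|S|}. \tag{4}$$

To see this, let the columns of E be the top r orthonormal eigenvectors of G_S. For N ≻ 0 with N_{ii} ≤ 1, the first fact and Cauchy–Schwarz give

$$\operatorname{tr}(GN^{-1})\ge\tau_r\operatorname{tr}\big(E^\top (N_S)^{-1}E\big)\ge\frac{\tau_rr^2}{\operatorname{tr}(E^\top N_SE)}\ge\frac{\tau_rr^2}{|S|}.$$

## 5 The minimax trade-off

**Theorem 4.** *There is an absolute constant c such that, for every model 𝒢, every B ≥ 1, and every horizon n ≥ max{3, K, max_{G∈𝒢} tr G},*

$$\frac{\Psi(\mathcal G,B)}{c\ln n}-2K\ \le\ M(\mathcal G,B)\ \le\ c\,(\ln n)^{10}\big(\Psi(\mathcal G,B)+K\big).$$

*The upper bound holds in every dimension, and is attained either by the algorithm of Figure 1 or by independent Perceptrons. The lower bound holds in every dimension d ≥ 3n³.*

**Remark.** Let T = max_{G∈𝒢} tr G. Since rτ_r(G_S) ≤ T, inequality (4) gives

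$$\Psi(\mathcal G,B)\le\Gamma(\mathcal G)\,(1+T/B).$$

Thus T bits suffice to match the best centralized algorithm, within the precision of the theorem.

For identical tasks of norm at most R, take 𝒢 = {R²𝟏𝟏ᵀ}. Then Ψ = min{KR², R² + KR⁴/B}, and T = KR². Whenever Ψ ≥ 4cK ln n, the additive terms can be dropped. In that range a smaller budget raises the number of mistakes in inverse proportion, until independent learning becomes optimal.

### 5.1 Choosing the matrix N

**Lemma 5.** *Let B > 0, let ψ > 0 satisfy ψ ≥ Ψ(𝒢,B), and put b = B/ψ and h = 1 + ln K. There is N ⪰ 0 satisfying (2) such that tr(G(I+N)⁻¹) ≤ 3h³ψ for all G ∈ 𝒢.*

**Proof.** The matrices N ⪰ 0 satisfying (2) form a compact convex set. The objective is convex in N and linear in G. By the minimax theorem, it suffices to find N for each G separately.

Fix S and write τ_r = τ_r(G_S). Define ν_r = rτ_r/ψ if this number exceeds one, and ν_r = 0 otherwise. In both cases

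$$\frac{\tau_r}{1+\nu_r}\le\frac{\psi}{r}. \tag{5}$$

If ν_r > 1, then rτ_r > ψ, so the minimum in (1) must be its second argument. This gives

$$\nu_r+\frac{\nu_r^2}{b}\le\frac{|S|}{r}, \tag{6}$$

which also holds when ν_r = 0.

Let W have the eigenvectors of G_S and the eigenvalues ν_r. Then W ⪯ W². Summing (6) over r gives tr W + tr(W²)/b ≤ h|S|. Hence the set S′ of indices i with

$$W_{ii}+(W^2)_{ii}/b\le2h$$

contains at least half of S.

The matrix W_{S′}/(2h) satisfies (2). For the condition that its diagonal is at most b, use W_{ii} ≤ (W²)_{ii}. By the first fact in Section 4 and by (5),

$$\operatorname{tr}\Big(G_{S'}\big(I+\tfrac1{2h}W_{S'}\big)^{-1}\Big)\le\operatorname{tr}\Big(G_S\big(I+\tfrac1{2h}W\big)^{-1}\Big)\le2h\sum_r\frac{\tau_r}{1+\nu_r}\le2h^2\psi .$$

Start with all the tasks, remove S′, and repeat on the remaining ones. This takes at most 1 + log₂K ≤ 3h/2 steps. The block-diagonal matrix formed from the resulting pieces is the required N. ∎

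**Proof of the upper bound in Theorem 4.** Let γ = c₁ ln⁷n, where c₁ is a large constant.

Suppose first that B ≥ γ. Apply Lemma 5 with budget B′ = B/γ and ψ = Ψ(𝒢,B′) + 1, and run Figure 1 with δ = 1/n. On a 𝒢-separable sequence, with probability at least 1 − 1/n, we have m ≤ 12h³ψ and the algorithm writes O(B′ ln⁷n) bits. For large c₁ this is at most B. To respect the budget on every run, a learner passes whenever its message would exceed it.

The failure event contributes at most one expected mistake. Since Ψ(𝒢,B′) ≤ γΨ(𝒢,B), the bound follows.

If B < γ, run independent Perceptrons. They make at most tr G ≤ h · max_r rτ_r(G) mistakes, for some G ∈ 𝒢. If rτ_r(G) > K, choosing S = {1,…,K} in (1) gives Ψ ≥ rτ_r(G)/B. Hence the number of mistakes is at most h(K + γΨ). ∎

## 6 The lower bound

### 6.1 Separable sequences that look like noise

Fix G, S and r attaining the maximum in (1). Write τ = τ_r(G_S), which we may assume positive, and set

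$$V=r\tau,\qquad\lambda=2|S|/r .$$

Factor G = WᵀW, and let E be as in Section 4. Since G_S ⪰ τEEᵀ, there is a contraction that maps the columns of W indexed by S to the columns of √τ Eᵀ. Applying it to all columns of W gives vectors a_1,…,a_K ∈ ℝ^r. Their Gram matrix is dominated by G, and Σ_{i∈S} a_i a_iᵀ = τI.

Let S′ = {i ∈ S : ‖a_i‖² ≥ τ/λ}, and put h_i = a_i/‖a_i‖ for i ∈ S′. Then

$$\sum_{i\in S'}\|a_i\|^2\ge V/2,\qquad\sum_{i\in S'}h_ih_i^\top\preceq\lambda I. \tag{7}$$

Fix ρ > 0 with ρ² ≤ 1/8. For i ∈ S′, let m_i be the largest odd positive integer not exceeding ρ²‖a_i‖²/64. Discard the indices for which there is none. By (7),

$$\rho^2V/128-2K\ \le\ \sum_i m_i\ \le\ n. \tag{8}$$

Draw a d × r matrix g of independent standard Gaussians. Given g, generate the data of each retained task i as follows, independently across tasks and across coordinates f = 1,…,d.

1. Put v_i = g h_i. Draw a sign σ_{if} with mean sin v_{if}.
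2. Draw a sign w_{if} with mean ρσ_{if}.
3. Draw signs z_{i1f},…,z_{i m_i f} uniformly among those whose majority is w_{if}.

Task i receives the m_i examples (y z_{ij}/√d, y), where z_{ij} ∈ {−1,1}^d and each y is an independent uniform sign. The examples are presented in any fixed order. Call this data 𝒵_i.

The vector w_i is uniform on {−1,1}^d, so all the signs z_{ijf} of a single task are independent and uniform. *Within one task, the labels are therefore independent of the instances.*

Nevertheless, the sequence is almost always 𝒢-separable. Take u_i = g a_i/√(2d) for all K tasks. We have UᵀU ⪯ G whenever gᵀg/d ⪯ 2I. This fails with probability at most

$$\mathbb E\|g^\top g/d-I\|_F^2=r(r+1)/d\le2n^2/d .$$

The margin of the j-th example of task i is

$$\frac{\|a_i\|}{\sqrt2\,d}\sum_{f=1}^d v_{if}\,z_{ijf}.$$

Khintchine's inequality shows that each of m_i uniform signs has correlation at least 1/√(2m_i) with their majority. Also, 𝔼[v_{if} sin v_{if}] = e^{−1/2}. The mean of the margin is thus at least ‖a_i‖ρe^{−1/2}/(2√m_i) ≥ 2.

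Its variance is at most ‖a_i‖²/(2d) ≤ n/(2d). By Chebyshev's inequality and a union bound, the sequence is 𝒢-separable with probability at least 1 − 1/n when d ≥ 3n³.

### 6.2 What the board can reveal

Fix a protocol with budget B. To bound its expected number of mistakes on the distribution above, we may fix its random choices. Let Π be the final contents of the board, including authors and times.

Each written bit is specified by its value, author, trial and phase, and by whether it starts a message. There are at most 8nK possibilities per bit, so

$$H(\Pi)\le H_0:=B\ln(16n^2). \tag{9}$$

This count includes any information conveyed by silence.

The board determines every turn, including the passes. The event Π = π occurs exactly when each learner's actions agree with π. Consequently,

$$\mathbf 1\{\Pi=\pi\}=\prod_i\chi_i(\pi,\mathcal Z_i) \tag{10}$$

for some indicator functions χ_i. The factor of a learner without data depends on π only.

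The first lemma bounds what the board reveals about the individual task vectors.

**Lemma 6.** *Σ_i I(v_i; Π) ≤ λρ²H(Π).*

**Proof.** Given g, the signs w_{if} are independent with means ρ sin v_{if}. The derivative of the log-likelihood of w_{if} with respect to v_{if} is

$$s_{if}=\frac{\rho\,w_{if}\cos v_{if}}{1+\rho\,w_{if}\sin v_{if}} .$$

Given g, this variable has mean zero. Its two values differ by at most 2ρ, because |cos v| ≤ 1 − ρ² sin²v. Hoeffding's lemma gives 𝔼[e^{⟨a,s⟩} | g] ≤ e^{ρ²‖a‖²/2} for every array a.

Write s̄_i = 𝔼[s_i | Π, g] ∈ ℝ^d. The variational formula for relative entropy now yields

$$\sum_i\mathbb E\|\bar s_i\|^2\le2\rho^2I(w;\Pi\mid g)\le2\rho^2H(\Pi).$$

By (10), the w_i remain independent given (Π, g). For i ≠ j, it follows that 𝔼⟨s̄_i, s̄_j⟩ = 𝔼⟨s_i, s_j⟩ = 0.

Let F be the gradient of ln Pr(π | g) with respect to g, evaluated at π = Π. Then F = Σ_i s̄_i h_iᵀ. The cross terms vanish in expectation, so

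$$\mathbb E\|F\|_F^2\le2\rho^2H(\Pi). \tag{11}$$

The Gaussian logarithmic Sobolev inequality [10] states that, for smooth φ > 0 and a standard Gaussian vector v,

$$\mathbb E[\varphi\ln\varphi]-\mathbb E\varphi\,\ln\mathbb E\varphi\le\tfrac12\,\mathbb E\big[\|\nabla\varphi\|^2/\varphi\big].$$

Apply it to φ(v) = Pr(π | v_i = v) and sum over π. Write g = v_i h_iᵀ + g^⊥, where g^⊥ is independent of v_i. Differentiating under the expectation over g^⊥ shows that ∇ ln φ = 𝔼[F h_i | Π = π, v_i]. Therefore

$$I(v_i;\Pi)\le\tfrac12\,\mathbb E\|Fh_i\|^2 .$$

Summing over i and using (7) and (11) proves the lemma. ∎

The second lemma accounts for a learner that uses the board to question the others. It is the inequality of Hadar, Liu, Polyanskiy and Shayevitz [11], with a weaker constant that permits a short proof.

**Lemma 7.** *Let (X_f, Y_f), for f = 1,…,d, be independent pairs of uniform signs with correlation ρ ≥ 0, where ρ² ≤ 1/8. Let Π be generated by a channel of the form Pr(π | x, y) = a(π,x) b(π,y). Denote the joint law by P, and let P̄ be the law obtained from the same channel when X and Y are independent. Then*

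$$D\big(P_{\Pi X}\,\|\,\bar P_{\Pi X}\big)\le16\rho^2\,I(X,Y;\Pi).$$

**Proof.** Put

$$C=I(X;Y)-I(X;Y\mid\Pi)=I(X;\Pi)+I(Y;\Pi)-I(X,Y;\Pi).$$

The product form gives P̄(π|x) P̄(π|y) = P(π|x,y) P̄(π). Hence

$$C=D(P_{\Pi X}\|\bar P_{\Pi X})+D(P_{\Pi Y}\|\bar P_{\Pi Y})-D(P_\Pi\|\bar P_\Pi)\ \ge\ D(P_{\Pi X}\|\bar P_{\Pi X}).$$

It remains to bound C. Let W_f = (Π, X_{<f}, Y_{>f}). The chain rule gives I(X;Y | Π) ≥ Σ_f I(X_f;Y_f | W_f). Thus C ≤ Σ_f C_f, where

$$C_f=I(X_f;Y_f)-I(X_f;Y_f\mid W_f).$$

Let α, β and η be the conditional means of X_f, Y_f and X_fY_f given W_f. The variational formula, with test function ln(1 + ρxy), gives

$$I(X_f;Y_f\mid W_f)\ge I(X_f;Y_f)-\mathbb E\ln(1+\rho\alpha\beta).$$

Therefore C_f ≤ ρ 𝔼[αβ].

Summing out X_{>f} and Y_{<f} shows that the conditional law p of (X_f, Y_f) is proportional to (1 + ρxy) times a function of x times a function of y. It follows that

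$$(1-\rho)^2p_{++}p_{--}=(1+\rho)^2p_{+-}p_{-+}.$$

Substituting p(x,y) = (1 + αx + βy + ηxy)/4 turns this identity into

$$(1+\rho^2)(\eta-\alpha\beta)=\rho\,(1+\eta^2-\alpha^2-\beta^2).$$

Since 𝔼η = ρ and 𝔼η² ≥ ρ², we obtain 𝔼[αβ] ≤ ρ 𝔼[α² + β²]. With J_f = I(X_f,Y_f; W_f), Pinsker's inequality now gives

$$C_f\le4\rho^2J_f\le J_f/2 .$$

On the other hand, J_f = C_f + I(X_f;W_f | Y_f) + I(Y_f;W_f | X_f). Combining the two relations,

$$C_f\le8\rho^2\big(I(X_f;W_f\mid Y_f)+I(Y_f;W_f\mid X_f)\big).$$

Independence of the pairs implies

$$I(X_f;W_f\mid Y_f)\le I(X_f;\Pi\mid X_{<f},Y),\qquad I(Y_f;W_f\mid X_f)\le I(Y_f;\Pi\mid Y_{>f},X).$$

These terms sum to I(X;Π | Y) + I(Y;Π | X), which is at most 2I(X,Y;Π). ∎

### 6.3 From information to mistakes

**Proof of the lower bound in Theorem 4.** For a retained task i, run the protocol in a modified experiment where 𝒵_i is drawn independently of all the other learners' data. Let D_i be the relative entropy of the true law of (Π, 𝒵_i) with respect to its law in this experiment.

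In the modified experiment, each label of task i is independent of everything available when it is predicted. The number of mistakes of learner i is then binomial with parameters m_i and 1/2. This number is a function of (Π, 𝒵_i). By Hoeffding's lemma and the variational formula, its true expectation is at least

$$\frac{m_i}2-\sqrt{\frac{m_iD_i}{2}}\ \ge\ \frac{m_i}4-\frac{D_i}2. \tag{12}$$

Given σ_i, the other learners' data are independent of (w_i, 𝒵_i). By (10), the channel from (w_i, σ_i) to Π has the form required by Lemma 7, with

$$a(\pi,w_i)=\mathbb E[\chi_i\mid w_i],\qquad b(\pi,\sigma_i)=\mathbb E\Big[\prod_{j\ne i}\chi_j\ \Big|\ \sigma_i\Big].$$

The likelihood ratio defining D_i equals 𝔼[b(π,σ_i) | w_i]/𝔼b(π,σ_i), so it depends on 𝒵_i only through w_i. Lemma 7 therefore gives

$$D_i\le16\rho^2I(w_i,\sigma_i;\Pi)\le16\rho^2\big(I(v_i;\Pi)+I(w_i,\sigma_i;\Pi\mid g)\big).$$

The second inequality uses the independence of (w_i, σ_i) and g given v_i.

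The pairs (w_i, σ_i) are independent given g, so the last information terms sum to at most H(Π). Lemma 6 and (9) yield

$$\sum_iD_i\le16\rho^2(1+\lambda\rho^2)H_0 .$$

Sequences that are not 𝒢-separable contribute at most one expected mistake. Summing (12) and using (8), we conclude that

$$M(\mathcal G,B)\ge\frac{\rho^2V}{512}-8\rho^2(1+\lambda\rho^2)H_0-\frac K2-1. \tag{13}$$

Let c₀ = 2¹⁴, and recall that Ψ = V min{1, (2/λ)(1 + V/B)}. We distinguish two cases.

If V > c₀H₀, choose ρ² = min{1/8, V/(c₀λH₀)}. The second term in (13) is then at most ρ²V/1024, so

$$M(\mathcal G,B)\ge\rho^2V/1024-2K .$$

Since V > B, we have Ψ ≤ V min{1, 4V/(λB)} = O(ρ²V ln n). This proves the claim in the first case.

If V ≤ c₀H₀, then 1 + V/B = O(ln n), and (4) gives Ψ = O(Γ(𝒢) ln n). A centralized algorithm can simulate any protocol, so Theorem 3 gives M(𝒢,B) ≥ (Γ(𝒢) − K)/2. This proves the claim in the second case. ∎

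## 7 Conclusions and open problems

For every known compact convex constraint on the Gram matrix of the tasks, we have determined the trade-off between mistakes and bits on separable sequences, up to polylogarithmic factors and an additive term of order K. Interaction matrices suffice throughout. With free communication the best choice is governed by the diagonal of the inverse interaction matrix. Under a bit budget, the diagonal of its square matters as well.

Several questions remain. We have not optimized the logarithmic factors, and the additive term leaves open the regime with fewer than one mistake per task. The upper bound uses an oblivious adversary, and we do not know the trade-off against an adversary that reacts to the predictions. The lower bound uses a large dimension, so better protocols may exist when d is small. Finally, the p-norm and multiview algorithms of [6] call for trade-offs of their own.
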